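# Static Indexes for Online Matching with Nonnegative Inner Product Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online inner product matching, users arrive one at a time and each is assigned to one of $n$ known items. Hu, Song, Tao, Xu, Yin and Zhuo obtained sublinear time per arrival with a search index that changes as the matching grows, and they asked for lower bounds. We study what is possible when the index is *static*: it proposes $t$ candidates without knowing the earlier arrivals, and an arbitrary rule then chooses among them.

We assume vectors in the unit ball of $\mathbb R^d$, nonnegative inner products, free disposal, an oblivious adversary, and an optimum of at least $\tau n$ for a fixed $\tau\in(0,1)$. For $1\le t\le e^{\sqrt{\log n}}$, the best competitive ratio is $\exp(-(\log n)^{1/2+o(1)})$. A constant ratio is possible exactly when $t\ge n^{\Omega(1)}$. The impossibility results persist if the index may be rebuilt $n^{1-\eta}$ times, for any fixed $\eta>0$.

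Our algorithms use polynomial preprocessing of large degree. In particular, time $O(dn^\rho)$ per arrival gives a very small but constant ratio for every fixed $\rho>0$, whereas the exponent of Hu et al. is at least $(1-\tau)/(1+\tau)$.

## 1 Introduction

Recommendation and advertising systems assign a stream of users to a fixed collection of items. Both sides are represented by vectors, and the value of a pair is their inner product. With $n$ items in dimension $d$, scoring every item costs $nd$ time per user.

Hu et al. [HST+22] showed how to avoid this scan. For vectors in the unit ball, their guarantee is $\mathsf{alg}\ge\frac12\min\{(1-\epsilon)\mathsf{opt},\mathsf{opt}-\tau n\}$, with time $dn^{\rho+o(1)}$ per arrival, where
$$\rho=\frac{1-\tau}{1-2(1-\epsilon)\tau+\tau}\ \ge\ \frac{1-\tau}{1+\tau}.$$
Their algorithm stores the current value of each item in a hashing index and updates the index whenever that value changes.

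A common alternative is to build the index once, retrieve a short list for each user, and consult the current state only when choosing from the list. This allows heavy preprocessing, and with polynomial space an item of nearly maximum weight can be found in $O(d\log n)$ time [IM98]. The difficulty is that the index may keep proposing items that are already taken. We therefore ask:

<p align="center"><i>How many candidates must a static index return for their union to contain a good matching?</i></p>

For general graphs the answer is discouraging: lists of length $n^\rho$ give ratio at most $n^{-1/2+O(\rho)}$ [DNO14]. Inner products behave very differently. This paper makes two contributions.

- We construct instances on which lists of length $n^{o(1)}$ lose almost the entire optimum, even with unlimited computation and frequent rebuilds.
- We show that these instances give the right answer in two regimes. A single candidate nearly attains their bound, and $n^\rho$ candidates give a constant ratio for every fixed $\rho>0$.

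**Roadmap.** Section 2 collects standard tools. Section 3 defines the model and proves the lower bound. Section 4 turns a fractional object, called a plan, into a data structure. Section 5 constructs plans. Section 6 combines these results, and Section 7 lists the remaining gaps.

### 1.1 Our Results

**Definition 1.1** (Informal version of Definitions 3.1 and 3.2). All vectors lie in the unit ball, all weights $\langle u,v\rangle$ are nonnegative, and the arrivals are fixed in advance. Each offline point keeps its heaviest assigned edge. An input is *$\tau$-rich* if $\mathsf{opt}\ge\tau n$. A *$(t,r)$-index algorithm* assigns each arrival to one of at most $t$ candidates proposed by an index, and rebuilds that index at most $r$ times.

The guarantee of [HST+22] above is also vacuous on inputs that are not $\tau$-rich. In the following statements, $\tau,\eta,\rho\in(0,1)$ are fixed, $n$ is large, and hidden constants may depend on the fixed parameters.

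**Theorem 1.2** (Main result, informal version of Theorem 3.3). There is an offline set in dimension $n^{o(1)}$ on which every $(t,n^{1-\eta})$-index algorithm has, for some $\tau$-rich input,
$$\mathbb E[\mathsf{alg}]\le 5n\cdot\exp\Big(-\Omega\Big(\frac{\log n}{\sqrt{\log n}+\log t}\Big)\Big).$$

**Theorem 1.3** (Main result, informal version of Theorem 6.1). There is a $(1,0)$-index algorithm with polynomial preprocessing and $O(d\log n)$ time per arrival such that, on every $\tau$-rich input,
$$\mathbb E[\mathsf{alg}]\ge n\cdot\exp\big(-O(\sqrt{\log n\log\log n})\big).$$

The assignments of this algorithm do not depend on earlier arrivals at all.

**Theorem 1.4** (Main result, informal version of Theorem 6.2). There is a $(\lceil n^\rho\rceil,0)$-index algorithm with polynomial preprocessing and $O(dn^\rho)$ time per arrival such that $\mathbb E[\mathsf{alg}]=\Omega(n)$ on every $\tau$-rich input.

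Theorem 1.4 lowers the exponent of [HST+22] to any positive constant, at the price of a far smaller ratio and far more preprocessing. Theorem 1.2 shows that a static index cannot lower it to $o(1)$. That theorem does not cover indexes that are updated after every arrival. Nonnegativity is necessary in Theorems 1.3 and 1.4 (Remark 3.6).

### 1.2 Related Work

**Online weighted bipartite matching.** The unweighted problem is due to Karp, Vazirani and Vazirani [KVV90], and free disposal to Feldman et al. [FKM+09]. Fahrbach et al. [FHTZ20] first beat ratio $1/2$, and Farhadi and Hajiaghayi [FH26] recently reached $0.6$. These algorithms read every weight of an arrival. The sublinear algorithm of [HST+22] rests on data-dependent hashing [AR15]. The known tradeoffs for hashing lower the query exponent by raising the space and update exponents [ALRW17].

**Matching from short lists.** The closest earlier work is by Dobzinski, Nisan and Oren [DNO14]. They show that the best ratio in general unweighted graphs is about $n^{-1/2}$ when each bidder sends one short message. Our lower bound uses their idea of a hidden small set that attracts almost all proposals, and realizes it with inner products. Ahmadian, Cohen and Roghani [ACR26a, ACR26b] study short lists when arrivals are drawn independently from known distributions. Our arrivals are adversarial.

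**Spectral methods and data structures.** Several of our ingredients come from elsewhere.

- Using minimax to reduce the design of an index to a statement about graphs follows Andoni et al. [ANN+18]. Tabulating answers after a random projection follows [IM98].
- Lemma 5.2 is a bipartite, quantitative form of two known facts. Hypercontractive graphs have few large eigenvalues [ABS10], and in such graphs local correlation implies global correlation [BRS11].
- Lemma 5.5 is a pathwise relative of the entropy argument for random walks [KV83].
- The iteration proving Theorem 5.4 is an energy argument in the style of [FK99].

## 2 Preliminaries

**Notations.** Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $d_H$ for Hamming distance. For a distribution $\nu$ and vector-valued functions $f,g$, we write $\langle f,g\rangle_\nu=\mathbb E_{x\sim\nu}\langle f(x),g(x)\rangle$ and $\|f\|_\nu^2=\langle f,f\rangle_\nu$. Inputs are rational. Preprocessing time is measured in the input length, and time per arrival counts arithmetic operations.

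**Lemma 2.1** (Hoeffding [Hoe63]). Draw $m$ values, with or without replacement, from a finite population of zeros and ones. The probability that their sum exceeds its mean by at least $m/8$ is at most $e^{-m/32}$. The same holds for falling below the mean.

**Lemma 2.2** (Random projection [Ach03], with polarization). For $\epsilon\in(0,1)$ and $n\ge2$, there is a perfect square $\ell=O(\epsilon^{-2}\log n)$ with the following property. Fix at most $2n$ vectors in the unit ball of $\mathbb R^d$. With probability at least $1/2$, a uniformly random $G\in\{\pm\ell^{-1/2}\}^{\ell\times d}$ changes none of their inner products or squared norms by more than $\epsilon/4$.

**Lemma 2.3** (Minimax [Sio58]). Let $F(x,y)$ be continuous on a product of two nonempty polytopes, concave in $x$ and linear in $y$. Then $\max_x\min_yF=\min_y\max_xF$.

## 3 Online Matching With a Static Index

Section 3.1 defines the model, and Section 3.2 proves the lower bound.

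### 3.1 The Problem

**Definition 3.1** (Online inner product matching). The offline set $U$ consists of $n$ vectors in the unit ball of $\mathbb R^d$, with repetitions treated as distinct points. Let
$$\mathcal V=\{v\in\mathbb R^d:\ \|v\|_2\le1,\ \langle u,v\rangle\ge0\text{ for all }u\in U\}.$$
The input is a finite sequence of points of $\mathcal V$, chosen independently of the algorithm's coins. Each point is assigned to an offline point on arrival. An offline point $u$ *holds* the largest weight $\langle u,v\rangle$ assigned to it so far, initially $0$.

The sum of the final held weights is $\mathsf{alg}$, and the maximum weight of a matching is $\mathsf{opt}\le n$. The input is *$\tau$-rich* if $\mathsf{opt}\ge\tau n$.

**Definition 3.2** (Index algorithm). An *index* maps each $v\in\mathcal V$ to a distribution over lists of at most $t$ offline points. A *$(t,r)$-index algorithm* works as follows.

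- It builds an index from $U$ and its coins.
- When $v$ arrives, a list is drawn from the current index with fresh randomness. The algorithm assigns $v$ to a member of the list, and may use the whole history to choose.
- At most $r$ times, between two arrivals, it replaces the index by an arbitrary new one, which may depend on the whole history.

The definition places no limit on computation or space.

### 3.2 Short Lists Lose Almost Everything

**Theorem 3.3.** Fix $\tau,\eta\in(0,1)$ and let $c=(1-\tau)\eta/1000$. Let $n$ be sufficiently large, let $t\ge1$, and put
$$\lambda=\frac{\log n}{\sqrt{\log n}+\log t}.$$
There is an offline set $U$ of size $n$ in dimension $(\log n)^{O(\lambda)}$ with the following property. For every $(t,r)$-index algorithm with $r\le n^{1-\eta}$, some $\tau$-rich input of $n$ points has $\mathbb E[\mathsf{alg}]\le5e^{-c\lambda}n$.

We describe a distribution over inputs and analyze it in two lemmas. Set
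$$D=\Big\lfloor\frac\eta2\log_2n\Big\rfloor,\qquad m=\big\lceil64(\sqrt{\log n}+\log t)\big\rceil,\qquad k=\Big\lfloor\frac{(1-\tau)D}{2m}\Big\rfloor,\qquad B=\lfloor n/2^D\rfloor .$$
For large $n$ we have $D\ge\frac\eta2\log n$, and hence
$$(1-\tau)\eta\lambda/260-1\ \le\ k\ \le\ \lambda. \tag{1}$$
If $k=0$, then $5e^{-c\lambda}>1$, and we may take all points equal to $1\in\mathbb R$. So assume $k\ge1$, which implies $m\le D/2$.

**Offline points.** For a binary string $x$ of length $\ell$, let $e(x)=\ell^{-1/2}(x_1,1-x_1,\dots,x_\ell,1-x_\ell)$. This is a nonnegative unit vector, and $\langle e(x),e(y)\rangle=1-d_H(x,y)/\ell$.

Choose strings $s_1,\dots,s_B$ of length $O(\log n)$ with pairwise relative distance at least $1/4$. Random strings work, by Lemma 2.1. Define
$$\Phi(b,x)=\big(e(s_b)\otimes e(x)\big)^{\otimes k}\qquad\text{for }b\in[B],\ x\in\{0,1\}^D.$$
The set $U$ consists of these vectors, padded with fewer than $2^D\le\sqrt n$ zero vectors. The dimension is $(\log n)^{O(k)}$.

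**Online points.** For each $b$, independently choose a uniform $m$-subset $I_b\subseteq[D]$ and a uniform string $z_b\in\{0,1\}^{I_b}$. Let $x^{(b)}$ be $x$ with its coordinates in $I_b$ overwritten by $z_b$. In phase $b=1,\dots,B$, the $2^D$ points $\Phi(b,x^{(b)})$ arrive in lexicographic order of $x$. Zero vectors then pad the input to length $n$.

**Lemma 3.4.** Every such input is $\tau$-rich.

*Proof.* Match $\Phi(b,x^{(b)})$ to $\Phi(b,x)$. Then
$$\mathsf{opt}\ge(n-\sqrt n)(1-m/D)^k\ge(n-\sqrt n)\frac{1+\tau}2\ge\tau n.$$
The first step uses $d_H(x,x^{(b)})\le m$, the second uses Bernoulli's inequality and the choice of $k$, and the last holds for large $n$. ∎

**Lemma 3.5.** On this distribution, every $(t,r)$-index algorithm satisfies
$$\mathbb E[\mathsf{alg}]\le r2^D+(3/4)^kn+(t+1)e^{-m/32}n.$$

*Proof.* Call a phase *dirty* if a rebuild occurs between two of its arrivals. There are at most $r$ dirty phases.

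Let $\mathcal L_b$ be the index used for the first arrival of phase $b$. It is independent of $(I_b,z_b)$. For each $x$, draw a list $S_{b,x}$ from $\mathcal L_b$ at the point $\Phi(b,x^{(b)})$. We couple these to be the actual lists until the first rebuild inside the phase.

Call $\Phi(b,y)$ *crowded* if $y$ differs from $z_b$ in fewer than $3m/8$ coordinates of $I_b$. By Lemma 2.1, at most $e^{-m/32}n$ offline points are crowded. Call a member $\Phi(b,y)$ of $S_{b,x}$ an *escape* if it is not crowded and $d_H(y,x^{(b)})\le D/4$.

Take $x$ uniformly at random. Conditioned on $\mathcal L_b$ and $I_b$, the string $x^{(b)}$ is uniform. Hence the pair $(x^{(b)},S_{b,x})$ is independent of $I_b$. Fix this pair and a listed $y$ with $d_H(y,x^{(b)})\le D/4$. The number of coordinates of $I_b$ on which $y$ and $x^{(b)}$ differ is hypergeometric with mean at most $m/4$. Since $x^{(b)}$ equals $z_b$ on $I_b$, Lemma 2.1 shows that $y$ is an escape with probability at most $e^{-m/32}$. The expected number of escapes over all phases is therefore at most $te^{-m/32}n$.

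The edges retained by the algorithm form a matching, and each has weight at most $1$. Every retained edge satisfies one of the following:

- it belongs to a dirty phase;
- it has weight at most $(3/4)^k$;
- it ends at a crowded point;
- it is an escape.

Adding the four contributions proves the lemma. ∎

*Proof of Theorem 3.3.* By (1), $(3/4)^k\le\frac43e^{-c\lambda}$. Also $(t+1)e^{-m/32}\le2e^{-2\sqrt{\log n}}$, and $r2^D/n\le n^{-\eta/2}\le e^{-\sqrt{\log n}}$ for large $n$. Since $c\lambda\le\sqrt{\log n}$, Lemma 3.5 gives $\mathbb E[\mathsf{alg}]\le5e^{-c\lambda}n$ on the distribution, and hence on some input in its support. That input is $\tau$-rich by Lemma 3.4. ∎

**Remark 3.6** (Nonnegativity matters). Suppose negative inner products are allowed and the weight is $\langle u,v\rangle^+$. Use one phase with $n=2^D$ and $m=D/8$. Take offline points $\sqrt{4/7}\,(e(x),\sqrt3/2)$ and online points $\sqrt{4/7}\,(e(x^{(1)}),-\sqrt3/2)$.

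The weight at Hamming distance $h$ is $\frac47(\frac14-\frac hD)^+$, so $\mathsf{opt}\ge n/14$. For a static index, the proof of Lemma 3.5 gives $\mathbb E[\mathsf{alg}]\le2t\,n^{1-1/256}$. The ratio is thus polynomially small even for $t=n^{1/512}$.

## 4 Static Data Structure

This section reduces the design of an index to a question about one distribution over edges. Fix $\tau\in(0,1)$ and $0<\epsilon\le\tau/8$. We may take both to be rational by decreasing them.

**Definition 4.1** (Cells, couplings and plans). A *cell* is a nonempty compact set $C\subseteq\mathcal V$ such that $|\langle u,v-v'\rangle|\le\epsilon$ for all $u\in U$ and $v,v'\in C$. Each cell has a fixed representative $v_C\in C$. Let $\mathcal F$ be a finite family of cells.

- A *rich coupling* is a distribution $P$ on $U\times\mathcal F$ whose marginal on $U$ is uniform and which satisfies $\mathbb E_P\langle u,v_C\rangle\ge\tau/2$.
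- A *plan* is a pair of nonnegative matrices $K\in\mathbb R^{\mathcal F\times U}$ and $Q\in\mathbb R^{U\times U}$. Every row of $K$, every row of $Q$ and every column of $Q$ has sum at most $1$.
- The *value* of a pair of nonnegative matrices is
$$\operatorname{val}_t(K,Q;P)=\mathbb E_{(u,C)\sim P}\ \min_{v\in C}\ \sum_{y\in U}\langle y,v\rangle\min\{tK(C,y),\,Q(u,y)\}.$$

The index will draw its candidates from $K$. The matrix $Q$ certifies that these candidates are spread out: an arrival whose optimal partner is $u$ is entitled to a share $Q(u,y)$ of the point $y$.

Since weights are nonnegative, the value is concave and positively homogeneous in $(K,Q)$, and hence superadditive. It is also continuous, and it is linear in $P$.

**Theorem 4.2.** Let $|U|=n\ge2$. Suppose that for every finite family of cells and every rich coupling $P$, some plan has $\operatorname{val}_t(K,Q;P)\ge\theta>0$. Then there is a $(t,0)$-index algorithm with the following operations.

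- **Init**$(U)$ takes time polynomial in the input length, $t$, $1/\theta$ and $n^{\epsilon^{-2}\log(1/\epsilon)}$.
- **Update**$(v)$ assigns $v$ in time $O(d(t+\epsilon^{-2}\log n))$.
- **Query**$()$ returns $\mathsf{alg}$ in time $O(1)$. On every $\tau$-rich input, $\mathbb E[\mathsf{alg}]\ge\theta n/12$.

The theorem follows from the two lemmas below, which analyze Algorithm 1.

> **Algorithm 1: matching with a static index**
>
> **Init$(U)$**
> 1. Draw $G$ as in Lemma 2.2.
> 2. For each point $z$ of the grid $\frac{\epsilon}{4\sqrt\ell}\mathbb Z^\ell$ with $\|z\|_2\le3$, let $C_z=\{v\in\mathcal V:\ |\langle u,v\rangle-\langle Gu,z\rangle|\le\epsilon/2\text{ for all }u\in U\}$.
> 3. Let $\mathcal F$ consist of $\{0\}$ and the nonempty sets $C_z$. Represent each cell by its point of least norm.
> 4. Compute a plan $(K,Q)$ of value at least $\theta/2$ against every rich coupling. Increase entries of $K$ until each row sums to $1$.
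>
> **Update$(v)$**
> 1. Round $Gv$ to a nearest grid point $z$. Let $C(v)=C_z$ if that cell was stored, and $C(v)=\{0\}$ otherwise.
> 2. Draw $t$ independent candidates from $K(C(v),\cdot)$.
> 3. Assign $v$ to the candidate whose held weight increases most, and add the increase to a running total.
>
> **Query$()$** returns the running total.

**Lemma 4.3.** Algorithm 1 can be implemented within the stated times.

*Proof.* A volume bound shows that there are at most $(70/\epsilon)^\ell$ grid points. Each $C_z$ is the intersection of a rational polyhedron with the unit ball. Convex quadratic programming [KTK80] therefore tests it for emptiness and finds its point of least norm in polynomial time.

If there is no rich coupling, any plan will do. Otherwise let $\Psi(K,Q)$ be the minimum of $\operatorname{val}_t(K,Q;P)$ over rich couplings. By hypothesis and Lemma 2.3, the maximum of $\Psi$ over plans is at least $\theta$.

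The function $\Psi$ is a minimum of concave piecewise linear functions whose slopes in each coordinate lie in $[0,t]$. Given $(K,Q)$, we can find a nearly minimizing one. For each $(u,C)$, approximate the minimizer $v\in C$ by binary search with emptiness tests, and then solve a linear program for $P$. This supplies values and supergradients of $\Psi$ to any desired accuracy. Standard convex optimization over the polytope of plans [GLS88] then finds a plan with $\Psi\ge\theta/2$ in the stated time. Increasing $K$ does not lower its value.

In Update, computing $Gv$ takes $O(d\ell)$ time, and finding $z$ in a trie takes $O(\ell)$ time. With a precomputed alias table for each row of $K$, each candidate is drawn in $O(1)$ time and scored in $O(d)$ time. ∎

**Lemma 4.4.** On every $\tau$-rich input, Algorithm 1 has $\mathbb E[\mathsf{alg}]\ge\theta n/12$.

*Proof.* Fix an optimal matching $M$. Apply Lemma 2.2 to $U$ and the online points of $M$, and condition on a successful $G$. For each online point $v$ of $M$, the rounded point $z$ is within $\epsilon/8$ of $Gv$. Thus $\|z\|_2\le3$, and
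$$|\langle u,v\rangle-\langle Gu,z\rangle|\le\epsilon/4+\|Gu\|_2\cdot\epsilon/8\le\epsilon/2\qquad\text{for all }u\in U.$$
Hence $v\in C(v)$.

Pick $u\in U$ uniformly. Pair it with $C(v)$ if $(u,v)\in M$, and with $\{0\}$ if $u$ is unmatched. This coupling has expected weight at least $\tau-\epsilon$, so it is rich. For $(u,v)\in M$, put $m_v(y)=\min\{tK(C(v),y),Q(u,y)\}$. Then
$$\sum_ym_v(y)\le1,\qquad\sum_vm_v(y)\le1,\qquad\sum_{v,y}m_v(y)\langle y,v\rangle\ge\theta n/2. \tag{2}$$

Condition on the history before such a $v$ arrives, and let $h_v(y)$ be the weight then held by $y$. The list meets any given set $Y\subseteq U$ with probability at least
$$1-e^{-tK(C(v),Y)}\ge1-e^{-m_v(Y)}\ge m_v(Y)/2.$$
Apply this to $Y=\{y:\langle y,v\rangle-h_v(y)>x\}$ and integrate over $x>0$. The expected increase at this arrival is at least $\frac12\sum_ym_v(y)(\langle y,v\rangle-h_v(y))^+$. Writing $h(y)$ for the final held weight, we obtain
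$$\mathbb E[\mathsf{alg}]\ge\frac12\,\mathbb E\sum_{v,y}m_v(y)\big(\langle y,v\rangle-h(y)\big)\ge\frac12\Big(\frac{\theta n}2-\mathbb E[\mathsf{alg}]\Big).$$
The first step uses $h_v\le h$, and the second uses (2). So $\mathbb E[\mathsf{alg}]\ge\theta n/6$ whenever $G$ is successful, which has probability at least $1/2$. ∎

## 5 Constructing Plans

Section 5.1 builds a plan for $t=1$, and Section 5.2 builds one for polynomially large $t$. In both, $P$ is a fixed rich coupling with uniform marginal $\mu$ on $U$ and marginal $\nu$ on $\mathcal F$. We discard cells with $\nu(C)=0$.

### 5.1 One Candidate

The idea is to reweight $P$ so that it becomes hypercontractive. After this reweighting, even an independently chosen offline point has noticeable weight.

**Theorem 5.1.** Let $n\ge4$ and $0<s\le1$. Put
$$\alpha=\tau/8,\qquad j=\lceil s^{-1}\log\log_2n\rceil,\qquad\beta=\tfrac12(\alpha/2)^{4j+2}.$$
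Then some plan has $\operatorname{val}_1(K,Q;P)\ge\frac16\alpha^4\beta^2n^{-s}$.

We need two lemmas. Let $q=2+s$ and let $p=q/(q-1)<2$ be its conjugate exponent. Note that $q/p=q-1=1+s$.

**Lemma 5.2.** Let $\gamma$ be a distribution on $U\times\mathcal F$, with marginals $\gamma_U$ and $\gamma_{\mathcal F}$, such that
$$\mathbb E_\gamma[a(u)b(C)]\le\|a\|_{L^p(\gamma_U)}\|b\|_{L^p(\gamma_{\mathcal F})}\qquad\text{for all }a,b\ge0. \tag{3}$$
Let $f(C)$ be vectors in the unit ball with $\mathbb E_\gamma\langle u,f(C)\rangle\ge\alpha$. Then independent samples $y\sim\gamma_U$ and $C\sim\gamma_{\mathcal F}$ satisfy $\mathbb E\langle y,f(C)\rangle^2\ge\beta$.

*Proof.* We work on the supports of the marginals. Let $(Ta)(C)=\mathbb E_\gamma[a(u)\mid C]$. By (3) and duality, both $T$ and $T^*$ have norm at most $1$ from $L^p$ to $L^q$.

For $k\ge p$, Jensen's inequality gives $|Ta|^{k/p}\le T(|a|^{k/p})$. Taking $L^q$ norms yields $\|Ta\|_{(1+s)k}\le\|a\|_k$, and the same holds for $T^*$. Thus $S=(T^*T)^j$ satisfies $\|Sa\|_k\le\|a\|_2$ for
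$$k=2(1+s)^{2j}\ge2e^{sj}\ge2\log_2n.$$
In particular, $|(Sa)(y)|\le\gamma_U(y)^{-1/k}\|a\|_2$ for every $y$. Let $\sigma_i\le1$ be the singular values of $T$. Then
$$\sum_i\sigma_i^{4j}=\sum_y\gamma_U(y)\sup_{\|a\|_2=1}|(Sa)(y)|^2\le\sum_y\gamma_U(y)^{1-2/k}\le n^{2/k}\le2.$$
The first step computes the squared Hilbert–Schmidt norm of $S$ in two ways, the second uses the pointwise bound, and the third uses concavity.

Hence at most $R=2(2/\alpha)^{4j}$ singular values exceed $\alpha/2$. Write $T=T_1+T_2$, where $T_1$ carries these singular values and $\|T_2\|\le\alpha/2$. The kernel $T_1(C,y)$ of $T_1$ has mean square at most $R$ under $\gamma_{\mathcal F}\times\gamma_U$. Applying $T$ coordinatewise to $g(u)=u$, we get
$$\alpha\le\langle f,Tg\rangle_{\gamma_{\mathcal F}}\le\frac\alpha2+\mathbb E\big[T_1(C,y)\langle y,f(C)\rangle\big]\le\frac\alpha2+\sqrt{R\cdot\mathbb E\langle y,f(C)\rangle^2}.$$
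The second step uses that $f$ and $g$ have norm at most $1$, and the last is Cauchy–Schwarz. Therefore $\mathbb E\langle y,f(C)\rangle^2\ge\alpha^2/(4R)=\beta$. ∎

Let $H=\{(u,C):\langle u,v_C\rangle\ge\tau/4\}$. Since $P$ is rich, $P(H)\ge2\alpha$. Since $\epsilon\le\alpha$, we have $\langle u,v\rangle\ge\alpha$ whenever $(u,C)\in H$ and $v\in C$. Define
$$\operatorname{cost}(K,Q)=\sum_{C,y}\nu(C)K(C,y)+\frac2n\sum_{u,y}Q(u,y),\qquad\zeta=\tfrac16\alpha^3\beta^2n^{-s}.$$

**Lemma 5.3.** Let $U'\subseteq U$ and $\mathcal F'\subseteq\mathcal F$, and suppose that $E=H\cap(U'\times\mathcal F')$ has $P(E)\ge\alpha$. Then there are nonnegative matrices $K$ and $Q$, supported on $\mathcal F'\times U'$ and $U'\times U'$ respectively, with $\operatorname{cost}(K,Q)=3$ and $\operatorname{val}_1(K,Q;P)\ge3\zeta$.

*Proof.* Consider functions $\psi,\phi\ge0$, supported on $U'$ and $\mathcal F'$ respectively, with $\|\psi\|_{L^p(\mu)}=\|\phi\|_{L^p(\nu)}=1$. Choose a pair that maximizes
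$$\Lambda=\mathbb E_P[\mathbf 1_E\,\psi(u)\phi(C)].$$
Normalized indicator functions show that $\Lambda\ge\alpha$. Each function is optimal given the other, so the equality case of Hölder's inequality gives
$$\mathbb E_P[\mathbf 1_E\psi\mid C]=\Lambda\phi(C)^{p-1},\qquad\mathbb E_P[\mathbf 1_E\phi\mid u]=\Lambda\psi(u)^{p-1}. \tag{4}$$

Let $\gamma=\Lambda^{-1}\mathbf 1_E\,\psi\phi\,P$. By (4), its marginals are $\gamma_U=\psi^p\mu$ and $\gamma_{\mathcal F}=\phi^p\nu$. By maximality, all $a,b\ge0$ satisfy
$$\mathbb E_\gamma[ab]=\Lambda^{-1}\mathbb E_P[\mathbf 1_E(a\psi)(b\phi)]\le\|a\psi\|_{L^p(\mu)}\|b\phi\|_{L^p(\nu)},$$
which is (3).

Let $W(C)=\min_{v\in C}\mathbb E_{y\sim\gamma_U}\langle y,v\rangle$, and let $f(C)$ attain this minimum. Since $\gamma$ is supported on $H$, Lemma 5.2 applies to $f$. Weights lie in $[0,1]$, so each is at least its square. It follows that $\mathbb E_\gamma W\ge\beta$.

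Now set
$$K(C,y)=\phi(C)^p\gamma_U(y),\qquad Q(u,y)=\psi(u)^p\gamma_U(y).$$
The cost is $1+2=3$. On the support of $\gamma$, define $X=\Lambda\phi^{p-1}/\psi$ and $Y=\Lambda\psi^{p-1}/\phi$. There we have $X\gamma=\phi^pP$ and $Y\gamma=\psi^pP$, so $\mathbb E_\gamma[X+Y]\le2$.

We next bound $XY$ from below. Since $\mu$ is uniform, $\psi\le n^{1/p}$. Then (4) gives $\phi\le(n^{1/p}/\Lambda)^{q-1}$, and so $\psi\phi\le(n/\Lambda)^{q-1}$. Because $(2-p)(q-1)=s$,
$$XY=\Lambda^2(\psi\phi)^{p-2}\ge\Lambda^{2+s}n^{-s}\ge\alpha^3n^{-s}.$$
Finally,
$$\begin{aligned}\operatorname{val}_1(K,Q;P)&=\mathbb E_P\big[\min\{\phi^p,\psi^p\}\,W\big]\\&\ge\mathbb E_\gamma\big[\min\{X,Y\}\,W\big]\\&\ge\alpha^3n^{-s}\,\mathbb E_\gamma\Big[\frac W{X+Y}\Big]\\&\ge\tfrac12\alpha^3n^{-s}\big(\mathbb E_\gamma\sqrt W\big)^2\ \ge\ 3\zeta.\end{aligned}$$
The second step restricts to the support of $\gamma$, the third uses $\min\{X,Y\}\ge XY/(X+Y)$, the fourth is Cauchy–Schwarz, and the last uses $\sqrt W\ge W$. ∎

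*Proof of Theorem 5.1.* The plans with $\operatorname{val}_1\ge\zeta\cdot\operatorname{cost}$ form a compact set that contains the zero plan. Take one of maximum cost. Let $\mathcal F'$ be the set of cells whose row of $K$ has sum less than $1$. Let $U'$ be the set of points whose row and column of $Q$ both have sum less than $1$.

Suppose that $P(H\cap(U'\times\mathcal F'))\ge\alpha$. Adding a small positive multiple of the pair from Lemma 5.3 gives a plan of larger cost. By superadditivity and homogeneity, it still satisfies $\operatorname{val}_1\ge\zeta\cdot\operatorname{cost}$. This contradicts maximality. Hence
$$2\alpha\le P(H)<\alpha+\nu(\mathcal F\setminus\mathcal F')+\mu(U\setminus U')\le\alpha+\operatorname{cost}(K,Q),$$
where the last step counts the full rows of $K$ and the full rows and columns of $Q$. So the value is at least $\zeta\alpha$. ∎

### 5.2 Polynomially Many Candidates

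Here the plan comes from a random walk. Draw a cell $x_0\sim\nu$, and obtain each $x_{i+1}$ from the conditional law of $P$ given $x_i$. Even positions are cells and odd positions are offline points. The walk is stationary and reversible. Let $p_i(x,x')$ be its $i$-step transition probability.

**Theorem 5.4.** For an integer $J\ge1$, put
$$\sigma=\tau/2,\qquad a=\tfrac12(\sigma/2)^8,\qquad\delta=\frac{a^{J(J+1)}}{2J},\qquad\theta=\sigma\,2^{-\lceil\delta^{-2}\rceil-2}.$$
Suppose that $nt^{-J}\le J\delta$ and $\epsilon\le\theta$. Then for some odd $N$, the matrices $K(C,y)=p_N(C,y)$ and $Q(u,y)=p_{N-1}(u,y)$ form a plan with $\operatorname{val}_t(K,Q;P)\ge\theta$.

For $i\ge1$, call a path $(x_0,\dots,x_{2i})$ *covered* if
$$p_{2i-1}(x_1,x_{2i})\le t\cdot p_{2i}(x_0,x_{2i}).$$
Informally, an index that knows only $x_0$ can reach this endpoint in $t$ trials as often as a walk that starts from the optimal partner $x_1$. We first show that covered paths are common. The harder task is to show that they carry weight.

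**Lemma 5.5.** With probability at least $1-nt^{-J}$, the reversed path $(x_{2i},x_{2i-1},\dots,x_0)$ is covered for some $i\in[J]$.

*Proof.* Condition on $x_0=z$. Call $(u,C)$ *$i$-bad* if $p_{2i-1}(u,z)>t\,p_{2i}(C,z)$. The $i$-th reversed path is uncovered exactly when $(x_{2i-1},x_{2i})$ is $i$-bad. Since $p_{2i}(C,z)=\mathbb E_P[p_{2i-1}(u,z)\mid C]$, Markov's inequality gives
$$\sum_{u:\,(u,C)\text{ is }i\text{-bad}}P(u,C)\le\nu(C)/t. \tag{5}$$

The law of $x_1$ is at most $n\mu$ pointwise. Suppose that the law of $x_{2i-1}$, restricted to the event that the first $i-1$ reversed paths are uncovered, is at most $nt^{-(i-1)}\mu$. By (5), the law of $x_{2i}$, restricted to the event that the first $i$ are uncovered, is at most $nt^{-i}\nu$. By stationarity, the law of $x_{2i+1}$ on this event is at most $nt^{-i}\mu$. Induction up to $i=J$ proves the lemma. ∎

Let $\mathcal H$ be the space of functions $\mathcal F\to\mathbb R^d$ with inner product $\langle\cdot,\cdot\rangle_\nu$. A *covered operator* on $\mathcal H$ has the form
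$$(T\xi)(C)=\mathbb E\big[\omega(x_0,\dots,x_{2i})\,\xi(x_{2i})\mid x_0=C\big],$$
where $i\in[J]$ and $\omega$ is a real function with $|\omega|\le1$ that vanishes on uncovered paths. By Jensen's inequality, $\|T\|\le1$. By reversibility, $T^*$ is given by the same formula with the arguments of $\omega$ reversed.

Let $g(C)=\mathbb E[x_1\mid x_0=C]$, which is a vector in the unit ball.

**Lemma 5.6.** Assume $nt^{-J}\le J\delta$. If $f\in\mathcal H$ satisfies $\|f\|_\nu\le1$ and $\langle f,g\rangle_\nu\ge\sigma/2$, then some covered operator $T$ has $\|T^*f\|_\nu\ge\delta$.

*Proof.* **Step 1: truncation.** Let $c(C)=1/\max\{1/\sigma,\|f(C)\|_2\}\le1$, and let $\hat f=cf$. Then $\|\hat f(C)\|_2\le1$, and
$$\|f(C)-\hat f(C)/\sigma\|_2=(\|f(C)\|_2-1/\sigma)^+\le\sigma\|f(C)\|_2^2/4.$$
Hence $\langle\hat f,g\rangle_\nu\ge\sigma^2/4$. Given $x_1$, the cells $x_0$ and $x_2$ are independent and identically distributed. Together with Cauchy–Schwarz, this gives
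$$\mathbb E\langle\hat f(x_0),\hat f(x_2)\rangle=\mathbb E\big\|\mathbb E[\hat f(x_0)\mid x_1]\big\|_2^2\ge\langle\hat f,g\rangle_\nu^2\ge(\sigma/2)^4.$$

Define
$$b(C)=\hat f(C)\otimes\hat f(C),\qquad\kappa(C,C')=\langle b(C),b(C')\rangle=\langle\hat f(C),\hat f(C')\rangle^2\in[0,1].$$
Then $\mathbb E\,\kappa(x_0,x_2)\ge2a$. Let $\chi(C,C')$ be the indicator of $\kappa(C,C')\ge a$. It is symmetric, and $\mathbb E[\chi\kappa(x_0,x_2)]\ge a$.

**Step 2: simultaneous correlation at $J$ distances.** Define tensor-valued functions on $\mathcal F$ by $h_0=1$ and
$$h_i(C)=\mathbb E\big[\chi(x_0,x_2)\,h_{i-1}(x_2)\otimes b(x_2)\mid x_0=C\big].$$
Every value of $h_i$ is a nonnegative combination of $i$-fold tensor products of values of $b$. Any two such combinations have a nonnegative inner product.

We have $\|h_1\|_\nu\ge\langle h_1,b\rangle_\nu\ge a$. For $i\ge1$,
$$\begin{aligned}\|h_{i+1}\|_\nu\|h_{i-1}\|_\nu&\ge\langle h_{i+1},\,h_{i-1}\otimes b\otimes b\rangle_\nu\\&=\mathbb E\big[\chi\kappa(x_0,x_2)\,\langle h_i(x_2),\,h_{i-1}(x_0)\otimes b(x_0)\rangle\big]\\&\ge a\,\mathbb E\big[\chi(x_0,x_2)\,\langle h_i(x_2),\,h_{i-1}(x_0)\otimes b(x_0)\rangle\big]\\&=a\|h_i\|_\nu^2.\end{aligned}$$
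The first step is Cauchy–Schwarz, and the second expands $h_{i+1}$. The third uses $\chi\kappa\ge a\chi$ and the nonnegativity just noted. The last uses reversibility and the definition of $h_i$.

By induction $\|h_i\|_\nu/\|h_{i-1}\|_\nu\ge a^i$, so $\|h_J\|_\nu^2\ge a^{J(J+1)}=2J\delta$. Let $x$ and $x'$ be two walks that share the starting cell $x_0$ and are independent given it. Expanding $\|h_J\|_\nu^2$ and dropping the indicators $\chi$ gives
$$\mathbb E\prod_{i=1}^J\kappa(x_{2i},x'_{2i})\ge2J\delta. \tag{6}$$

**Step 3: the operator.** By Lemma 5.5, the event that no reversed path of $x$ is covered contributes at most $J\delta$ to (6). All factors lie in $[0,1]$, so some $i\in[J]$ satisfies
$$\mathbb E\big[\mathbf 1\{(x_{2i},\dots,x_0)\text{ is covered}\}\,\kappa(x_{2i},x'_{2i})\big]\ge\delta.$$
For each value $z$ of $x_0$, fix a value $z'$ of $x'_{2i}$ that maximizes the conditional expectation, and put $\xi(z)=\hat f(z')$. Reversing the walk gives
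$$\mathbb E\big[\mathbf 1\{(x_0,\dots,x_{2i})\text{ is covered}\}\,\langle\hat f(x_0),\xi(x_{2i})\rangle^2\big]\ge\delta.$$
The left side equals $\langle f,T\xi\rangle_\nu$, where $T$ is the covered operator with
$$\omega=\mathbf 1\{\text{covered}\}\cdot c(x_0)\cdot\langle\hat f(x_0),\xi(x_{2i})\rangle.$$
Since $\|\xi\|_\nu\le1$, we conclude that $\|T^*f\|_\nu\ge\delta$. ∎

*Proof of Theorem 5.4.* Start with $f_0(C)=v_C$. Then $\|f_0\|_\nu\le1$, and $\langle f_0,g\rangle_\nu\ge\sigma$ because $P$ is rich. As long as $\langle f_{l-1},g\rangle_\nu\ge\sigma/2$, apply Lemma 5.6 to $f_{l-1}$ to obtain $T_l$, and set
$$A_l=T_lT_l^*,\qquad f_l=(I-A_l)f_{l-1}.$$
Since $\|T_l\|\le1$,
$$\|f_l\|_\nu^2\le\|f_{l-1}\|_\nu^2-\|T_l^*f_{l-1}\|_\nu^2\le\|f_{l-1}\|_\nu^2-\delta^2.$$
So the process stops after $L\le\delta^{-2}$ steps, with $\langle f_L,g\rangle_\nu<\sigma/2$.

The operators $A_l$ are self-adjoint, so $\langle f_L,g\rangle_\nu=\langle f_0,(I-A_1)\cdots(I-A_L)g\rangle_\nu$. Expand this product. The identity term contributes at least $\sigma$, so some nonempty sequence $l_1<\dots<l_k$ has
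$$|\langle f_0,A_{l_1}\cdots A_{l_k}g\rangle_\nu|\ge\sigma2^{-L-1}\ge2\theta.$$

By the Markov property, this inner product equals $\mathbb E[\Omega\cdot\langle x_N,v_{x_0}\rangle]$ for some odd $N$ and some function $\Omega$ of the path with $|\Omega|\le1$. The leftmost factor in the product is $T_{l_1}$; let $2i<N$ be the length of its paths. Then $\Omega$ vanishes unless $(x_0,\dots,x_{2i})$ is covered. Since weights are nonnegative,
$$\mathbb E\big[\mathbf 1\{(x_0,\dots,x_{2i})\text{ is covered}\}\,\langle x_N,v_{x_0}\rangle\big]\ge2\theta. \tag{7}$$

Given $(x_0,x_1)=(C,u)$, the probability that this prefix is covered and $x_N=y$ is
$$\sum_{z:\ p_{2i-1}(u,z)\le t\,p_{2i}(C,z)}p_{2i-1}(u,z)\,p_{N-2i}(z,y)\ \le\ \min\{t\,p_N(C,y),\ p_{N-1}(u,y)\}.$$
Substituting this into (7) gives
$$\mathbb E_P\sum_y\langle y,v_C\rangle\min\{tK(C,y),Q(u,y)\}\ge2\theta.$$
The matrix $K$ is stochastic, and $Q$ is doubly stochastic because $\mu$ is uniform and stationary. So $(K,Q)$ is a plan. Replacing $v_C$ by any $v\in C$ changes the inner sum by at most $\epsilon\sum_yQ(u,y)\le\theta$. Hence the value is at least $\theta$. ∎

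## 6 Combination

We now feed the plans of Section 5 into the data structure of Section 4. All statements refer to the model of Definitions 3.1 and 3.2, and hold for sufficiently large $n$.

### 6.1 Matching Without State

**Theorem 6.1.** Fix $\tau\in(0,1)$. There is a $(1,0)$-index algorithm with the following operations.

- **Init** takes polynomial time, with degree depending on $\tau$.
- **Update** takes $O_\tau(d\log n)$ time.
- **Query** returns $\mathsf{alg}$ in $O(1)$ time. On every $\tau$-rich input, $\mathbb E[\mathsf{alg}]\ge n\exp(-O_\tau(\sqrt{\log n\log\log n}))$.

*Proof.* Apply Theorem 5.1 with $\epsilon=\tau/8$ and $s=\sqrt{\log\log n/\log n}$. Both $s\log n$ and $j$ are $O(\sqrt{\log n\log\log n})$, so the plan has value $\theta=\exp(-O_\tau(\sqrt{\log n\log\log n}))$. Since $1/\theta=n^{o(1)}$, Theorem 4.2 gives all three claims. ∎

### 6.2 A Constant Ratio With Any Exponent

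**Theorem 6.2.** Fix $\tau,\rho\in(0,1)$. There is a $(\lceil n^\rho\rceil,0)$-index algorithm with the following operations.

- **Init** takes polynomial time, with degree depending on $\tau$ and $\rho$.
- **Update** takes $O_{\tau,\rho}(dn^\rho)$ time.
- **Query** returns $\mathsf{alg}$ in $O(1)$ time. On every $\tau$-rich input, $\mathbb E[\mathsf{alg}]\ge n\exp\big(-(2/\tau)^{O(1/\rho^2)}\big)$.

*Proof.* Let $t=\lceil n^\rho\rceil$ and $J=\lceil2/\rho\rceil$. Take $\delta$ and $\theta$ from Theorem 5.4, and let $\epsilon=\theta\le\tau/8$. The numbers $\delta,\theta,\epsilon$ depend only on $\tau$ and $\rho$, and $\delta^{-2}=(2/\tau)^{O(1/\rho^2)}$. For large $n$ we have $nt^{-J}\le1/n\le J\delta$. Theorem 5.4 therefore supplies the hypothesis of Theorem 4.2. ∎

### 6.3 The Best Ratio of an Index Algorithm

Define
$$\Gamma_\tau(n,t,r)=\inf_{d,\ |U|=n}\ \ \sup_{(t,r)\text{-index algorithms}}\ \ \inf_{\tau\text{-rich inputs}}\ \frac{\mathbb E[\mathsf{alg}]}{\mathsf{opt}}.$$

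**Corollary 6.3.** Fix $\tau,\eta\in(0,1)$. Let $t=t(n)\ge1$ and $0\le r=r(n)\le n^{1-\eta}$.

1. If $t\le e^{\sqrt{\log n}}$, then $\Gamma_\tau(n,t,r)=\exp(-(\log n)^{1/2+o(1)})$.
2. $\liminf_n\Gamma_\tau(n,t,r)>0$ if and only if $\liminf_n\frac{\log t}{\log n}>0$.

*Proof.* Theorem 3.3 gives $\Gamma_\tau\le5e^{-c\lambda}/\tau$. In the first case $\lambda\ge\frac12\sqrt{\log n}$, and Theorem 6.1 gives the bound in the other direction.

For the second claim, if $\log t/\log n\to0$ along a subsequence, then $\lambda\to\infty$ along it, so $\Gamma_\tau\to0$. Otherwise $t\ge\lceil n^\rho\rceil$ for some fixed $\rho>0$ and all large $n$, and Theorem 6.2 applies. ∎

## 7 Conclusion

For nonnegative inner product weights and inputs whose optimum is linear in $n$, polynomially long lists are necessary and sufficient for a static index to be constant-competitive. With a single candidate, the best ratio is $\exp(-(\log n)^{1/2+o(1)})$.

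Three gaps remain.

- For one candidate, our two bounds differ by a factor $\sqrt{\log\log n}$ in the exponent.
- For $n^\rho$ candidates, the ratio must be exponentially small in $1/\rho$, while the ratio we achieve is doubly exponentially small in $1/\rho^2$.
- The lower bound does not apply to algorithms that consult the current matching while choosing their candidates. We do not know whether such an algorithm can be constant-competitive with $n^{o(1)}d$ time per arrival.
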